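# Connector hubs between frequency clusters in a phase model of neuronal populations with plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric spike timing-dependent plasticity can split identical neurons into clusters with different frequencies by depressing the synapses between them. We ask what happens when potentiation outweighs depression, so that the clusters cannot disconnect. We use a phase-oscillator network with hard weight bounds, small phase lag and slow learning. The states considered consist of two fully connected, weakly interacting clusters, in which each neuron receives more input from its own cluster than from the other by a fixed margin.

For convex decreasing update rules that potentiate phase differences below $\varphi^*$, we prove a sharp criterion. Large clusters of sizes $N_s<N_b$ can keep different frequencies forever if $N_s+N_b\cos\varphi^*>0$, and no such state persists if $N_s+N_b\cos\varphi^*<0$. Weak depression therefore requires clusters of *similar* size, which are held apart by hub neurons. For decreasing rules we also show that, in the averaged dynamics away from locking, every asymptotically stable inter-cluster weight matrix has the shape of a Young diagram. Uniform nonzero coupling is unstable.

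## Author summary

Two groups of neurons that fire at slightly different rates drift in and out of phase. If learning strengthens synapses more than it weakens them, one expects the groups to become connected and to merge. We show in a phase model that a few strongly connected neurons can prevent this. Their connections slow the drift while the groups are far out of phase, and this keeps the other synapses between the groups depressed. For slow learning, weakly interacting groups and a natural class of learning rules, we determine when the mechanism works. The resulting connections are nested: a neuron with few partners in the other group shares them with every better connected neuron of its own group.

## Introduction

Brain networks are modular, and much of the communication between modules passes through a small set of interconnected hubs [1]. Models of plastic oscillator networks readily produce the modules [2,3]. Röhr, Berner, Lameu, Popovych and Yanchuk [4] found frequency clusters in identical Hodgkin–Huxley neurons with a symmetric plasticity rule and hard weight bounds. The frequency of a cluster depends on its size. Clusters of sufficiently different sizes drift past each other, and the coupling between them returns to zero after each encounter. The authors explained this with a planar model for one phase difference and one mean weight, and computed numerically which rules allow clustering.

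For slow learning, this mechanism needs a rule that is depressing on average. Can the clusters survive if it is potentiating on average, and how are they then connected? A single mean weight cannot decide this, because the inter-cluster synapses need not remain equal.

Analytical results on multi-clusters are available when each weight relaxes linearly towards a function of the phase difference [5–7]. Two in-phase clusters are then joined by one common weight. Transverse instabilities of clusters have been studied numerically for product-form weights [8] and for oscillators with inertia [9]. Nodes shared between modules have been studied for fixed coupling [10] and in simulations of plastic networks trained with stimuli [11]. Competition between bounded synapses is a familiar effect of additive plasticity [12], and nested graphs arise in economic models that favour links to central agents [13]. We know of no earlier criterion for the persistence of plastic frequency clusters that allows individual inter-cluster weights to differ, nor of a description of the stable weight matrices.

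In this paper we obtain both for the phase network whose two-cluster reduction is the planar model of [4], assuming small phase lag, slow learning and weakly interacting clusters. We first present the model and derive an equation for the beat of two clusters with nonuniform wiring. We then prove the persistence criterion, describe the stable wirings, and apply the results to the plasticity function of [4].

## Materials and methods

### Model

We consider $N$ identical oscillators in a rotating frame,

$$\dot\theta_k=-\frac1N\sum_{l=1}^N\kappa_{kl}\sin(\theta_k-\theta_l+\beta),\qquad \dot\kappa_{kl}=\varepsilon G(\theta_k-\theta_l).\tag{1}$$

The weights have hard bounds: $\dot\kappa_{kl}$ is set to zero whenever it points out of $[0,1]$. Phases are taken in $\mathbb R$. We fix $\kappa_{kk}=1$, which only shifts all frequencies by a constant.

The update function $G$ is even, $2\pi$-periodic and $C^2$ on $[0,\pi]$, with $G(0)>0$. Its mean is $\bar G$. We call it *decreasing* if $G'<0$ on $(0,\pi)$, and *convex* if it is convex on $[0,\pi]$. The zero of a decreasing $G$ in $(0,\pi)$, if present, is $\varphi^*$. For spiking period $T$, the rule of [4] is

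$$G(\varphi)=2c_pe^{-\pi u_p}\cosh\big(u_p(\pi-\varphi)\big)-2c_de^{-\pi u_d}\cosh\big(u_d(\pi-\varphi)\big)\tag{2}$$

on $[0,2\pi]$, where $u_{p,d}=T/(2\pi\tau_{p,d})$.

We use one property of the hard bounds. Suppose that $\int_s^tG(\theta_k-\theta_l)\,dt'\ge g(t-s)-M$ for all $s\in[t_0,t]$, with $g\ge0$. Then

$$\kappa_{kl}(t)\ge\min\{1,\kappa_{kl}(t_0)+\varepsilon g(t-t_0)\}-\varepsilon M.\tag{3}$$

To see this, integrate from the last time at which the weight was 1, or from $t_0$ if there is none. The same statement holds for $1-\kappa_{kl}$ and $-G$.

### Wirings

Split the neurons into groups $A$ and $B$ of sizes $p=N_s<q=N_b$, and fix the ratio $a=p/q$. Throughout, $i,i'\in A$ and $j,j'\in B$, while $k,l$ are arbitrary.

A *wiring* is a symmetric matrix $K$ with entries in $[0,1]$ that equals 1 within each group. Put

$$\rho_i=\frac1p\sum_jK_{ij},\quad \rho_j=\frac1q\sum_iK_{ij},\quad \sigma=\frac1{pq}\sum_{i,j}K_{ij},\quad \omega=\frac{q-p}N\sin\beta .$$

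Thus $\rho_k$ is the ratio of foreign to own input of neuron $k$. Note that $\rho_j\le a$ and $N^{-1}\sum_k\rho_k=\sigma$.

Let $\phi_A,\phi_B$ be the mean phases of the groups, and let $\varphi=\phi_A-\phi_B$. If both groups are synchronized and all $K_{ij}$ are equal, (1) gives

$$\dot\varphi=\omega-\sigma(\cos\beta\,\sin\varphi+\omega\cos\varphi),\qquad\dot\sigma=\varepsilon G(\varphi).$$

After rescaling $\sigma$, this is the planar model of [4].

For $0\le\rho,\rho'<1$ define

$$X(\rho,\varphi)=\arg(1+\rho e^{\mathrm i\varphi}),\qquad \Delta(\rho,\rho',\varphi)=\varphi-X(\rho,\varphi)-X(\rho',\varphi).$$

Both are odd in $\varphi$. For $0<\varphi<\pi$, the function $X$ increases strictly with $\rho$ and satisfies $0\le X<\varphi/2$, so $0<\Delta\le\varphi$. Expanding $e^{\mathrm i\Delta}$ gives

$$\sin\Delta=\frac{(1-\rho\rho')\sin\varphi}{|1+\rho e^{\mathrm i\varphi}|\,|1+\rho' e^{\mathrm i\varphi}|}.\tag{4}$$

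The normalized speed of $\varphi$ will turn out to be

$$v_K(\varphi)=1-\frac1{\omega pq}\sum_{i,j}K_{ij}\sin\Delta(\rho_i,\rho_j,\varphi).$$

Fix a margin $\delta>0$. A wiring is *modular* if all $\rho_k\le1-\delta$ and $\sigma\le2\omega/\delta$. The first condition says that the groups are communities in the strong sense of [14]. The second is generous: by (4), $v_K(\pi/2)\le1-\delta\sigma/\omega$, so $v_K$ already has a zero at half of the permitted weight. A modular wiring is *drifting* if all $\rho_k<1-\delta$ and $\min v_K>\delta$.

**Standing assumptions.** The margin $\delta$ is any sufficiently small number, given $G$ and $a$. The lag $\beta>0$ is sufficiently small, given $G,a,\delta$, and $0<\varepsilon\le\beta^4$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $G,a,\delta$. They never depend on $N,\beta,\varepsilon$ or the wiring.

## Results

### Two clusters with nonuniform wiring

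#### Derivation of the beat equation

Each neuron tends to align with its total input. Its deviation from that position is

$$z_i=\theta_i-\phi_A+X(\rho_i,\varphi),\qquad z_j=\theta_j-\phi_B-X(\rho_j,\varphi).$$

Let $Z=\max_k|z_k|$.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $K(t)$ be a Lipschitz family of modular wirings such that*

$$|\kappa_{kl}(t)-K_{kl}(t)|\le\beta^2,\qquad|\dot K_{kl}|\le\beta^2,\qquad Z(0)\le c_0.\tag{5}$$

*Then, for $t\ge t_*=C\log(1/\beta)$ and as long as these hypotheses hold,*

$$z_k=O(\beta),\qquad\dot\theta_k=O(\beta),\qquad\dot\varphi=\omega\big(v_K(\varphi)+O(\beta)\big).\tag{6}$$

*Proof.* Replacing $\kappa$ by $K$ changes $\dot\theta_k$ by at most $\beta^2$. Summing over $A$ gives

$$\dot\phi_A=-\frac{\sin\beta}{pN}\sum_{i,i'}\cos(\theta_i-\theta_{i'})-\frac1{pN}\sum_{i,j}K_{ij}\sin(\theta_i-\theta_j+\beta)+O(\beta^2),\tag{7}$$

and similarly for $B$. The error term is absent when $\kappa=K$. Hence $\phi_A$, $\phi_B$ and $X(\rho_k,\varphi)$ change at rate $O(\beta)$.

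Let $x_k$ be $\theta_k$ minus the mean phase of its group. Since $|x_k|\le|z_k|+C\rho_k$, we have $N^{-1}\sum x_k^2\le C(Z^2+\beta)$. The $x_k$ sum to zero in each group, so

$$\frac1N\sum_{i'}\sin(x_i-x_{i'}+\beta)=\frac pN\sin x_i+O(\beta+Z^2).$$

The foreign input is $\frac pN\rho_i\sin(x_i+\varphi)+O(\beta+Y_i)$. Here $Y_k=N^{-1}\sum_l K_{kl}|z_l|$, with $l$ running over the other group. Now

$$\sin x_i+\rho_i\sin(x_i+\varphi)=|1+\rho_ie^{\mathrm i\varphi}|\sin z_i,$$

and the analogous identity holds in $B$. Therefore

$$\dot z_k=-b_k\sin z_k+O(\beta+Z^2+Y_k),$$

where $b_k\ge c$ equals $|1+\rho_ke^{\mathrm i\varphi}|$ times the relative size of the group of $k$.

Put $Y=N^{-1}\sum|z_k|$. Then $Y_k\le Y$ and $N^{-1}\sum Y_k\le\sigma Z$. While $Z\le1$, we obtain almost everywhere

$$\dot Z\le-cZ+C(\beta+Z^2+Y),\qquad\dot Y\le-cY+C(\beta+Z^2).$$

Thus $V=Z+(2C/c)Y$ satisfies $\dot V\le-cV/2+C'(\beta+V^2)$. For small $c_0$ this gives $\dot V\le-cV/4+C'\beta$. The set

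$$\mathcal T=\{V\le8C'\beta/c\}$$

is therefore forward invariant and is entered by time $t_*$. On it, $z_k$ and $\dot\theta_k$ are $O(\beta)$.

Finally, insert $\theta_i-\theta_j=\Delta(\rho_i,\rho_j,\varphi)+O(\beta)$ into (7) and its analogue. The cosine sums contribute $\omega+O(\beta^2)$ to $\dot\varphi$. Since $\frac1{pN}+\frac1{qN}=\frac1{pq}$, the last estimate in (6) follows. ∎

On $\mathcal T$ we have $N^{-1}\sum|x_k|=O(\beta)$, and consequently

$$\frac1N\sum_lK_{kl}e^{\mathrm i(\theta_l-\theta_k)}=b_k+O(\beta).\tag{8}$$

Since $v_K(\pi)=1$, the phase $\varphi$ crosses odd multiples of $\pi$ only upwards after $t_*$. We call the interval between successive crossings a *beat*. Within a beat we take $\varphi\in[-\pi,\pi]$.

#### Attracting wirings

A *two-cluster solution* is a solution of (1) that satisfies the hypotheses of Lemma 1 and in which $\varphi$ gains at least $2\pi$ in every time interval of length $\beta^2/\varepsilon$. Its wiring may evolve, and for small $\varepsilon$ its beats may be very slow.

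A modular wiring $K$ is *attracting* if every initial condition with $|\kappa_{kl}-K_{kl}|\le\beta^2/2$ and $Z\le c_0$ gives a two-cluster solution for all time, with $K(t)\equiv K$, which eventually satisfies

$$|\kappa_{kl}-K_{kl}|\le C\varepsilon/\beta,\qquad\dot\varphi\ge c\beta .$$

This allows perturbations of all phases and all directed weights.

Let $\Delta_{kl}(\varphi)$ be the expression for $\theta_k-\theta_l$ obtained by setting $z=0$. For drifting $K$, put

$$\langle f\rangle_K=\frac{\int_{-\pi}^{\pi} f/v_K\,d\varphi}{\int_{-\pi}^{\pi}1/v_K\,d\varphi},\qquad\gamma_{kl}=\langle G(\Delta_{kl})\rangle_K .$$

**Lemma 2.** *There is $C_0$ such that a drifting wiring with entries in $\{0,1\}$ is attracting whenever $(2K_{kl}-1)\gamma_{kl}\ge C_0\beta$ for all $k,l$.*

*Proof.* Lemma 1 applies while all $|\kappa_{kl}-K_{kl}|\le\beta^2$. After $t_*$ we have $\dot\varphi\ge c\beta$, and the average of $G(\theta_k-\theta_l)$ over a beat is $\gamma_{kl}+O(\beta)$. The transient and any incomplete beat last $O(1/\beta)$. For large $C_0$ it follows that

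$$(2K_{kl}-1)\int_s^tG(\theta_k-\theta_l)\,dt'\ge\beta(t-s)-C/\beta .$$

By (3),

$$|\kappa_{kl}(t)-K_{kl}|\le\max\{0,\beta^2/2-\varepsilon\beta t\}+C\varepsilon/\beta\le\tfrac34\beta^2 .$$

The estimates therefore continue for all time. The required gain of $\varphi$ follows from $\beta^2/\varepsilon\ge\beta^{-2}$. ∎

### Criterion for the persistence of clusters

**Theorem 1.** *Under the standing assumptions, let $\varphi_a=\pi/2+\arcsin a$.*

**(I)** *If $\bar G<0$, the wiring without inter-cluster connections is attracting.*

**(II)** *Let $G$ be decreasing, with $\bar G\ge0$ and $G(\varphi_a)<0$. For $N\ge C/\beta$ there is $h\in[c\beta N,C\beta N]$ such that the following wiring is attracting: $h$ neurons of $B$ are connected to all of $A$ with weight 1, and all other inter-cluster weights vanish.*

**(III)** *Let $G$ be decreasing and convex, with $G(\varphi_a)>0$. Then no two-cluster solution lasts longer than $C/\varepsilon$.*

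For a convex decreasing rule with zero $\varphi^*$, the condition $G(\varphi_a)<0$ reads

$$\boxed{N_s+N_b\cos\varphi^*>0.}\tag{9}$$

It is thus necessary and sufficient for the persistence of two-cluster solutions in large networks, apart from the case of equality.

#### Hubs keep the clusters apart

*Proof of (I) and (II).* Without inter-cluster connections, $v_K=1$. Then $\gamma_{kl}$ equals $G(0)$ within the groups and $\bar G$ between them, so Lemma 2 gives (I).

For (II), put $s=h/(q\omega)$ and suppose that $s<1$. The hubs have $\rho_j=a$, and all other $\rho_k$ are $O(\beta)$. Hence

$$v_K=1-s\sin\psi+O(\beta),\qquad\psi=\Delta(a,0,\varphi)=\arg(e^{\mathrm i\varphi}+a).$$

Let $g_0(s),g_1(s),g_2(s)$ be the averages of $G(\varphi)$, $G(\psi)$ and $G(X(a,\varphi))$ with weight $d\varphi/(1-s\sin\psi)$. For $s$ bounded away from 1, the numbers $\gamma_{kl}$ are, up to $O(\beta)$:

- $g_0$ between $A$ and the non-hubs of $B$;
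- $g_1$ between $A$ and the hubs;
- $g_2$ between the hubs and the rest of $B$;
- $G(0)$ for all other pairs.

Since $|X|<|\psi|<|\varphi|$ for $0<|\varphi|<\pi$, we have $g_0<g_1<g_2$.

As $s\uparrow1$, the normalized weight concentrates at $\psi=\pi/2$, that is, at $\varphi=\varphi_a$. Thus $g_0(0)=\bar G\ge0$ and $g_0(1^-)=G(\varphi_a)<0$. Let $s_0$ be the largest zero of $g_0$. Then $g_1(s_0)>0$, so

$$g_0<0<g_1<g_2$$

on some nondegenerate compact interval in $(s_0,1)$. If $N\ge C/\beta$, an integer $h$ places $s$ in this interval. The wiring is drifting for small $\delta$, and Lemma 2 applies. ∎

With uniform coupling, the beat is slowest near $\varphi=\pi/2$. The hubs move this bottleneck to $\varphi_a$, where the rule is depressing. The next argument shows that no modular wiring extends the range of persistence further.

#### Optimality of the criterion

**Lemma 3.** *Fix $\eta\in(0,1)$ and let $\beta$ be small depending on $\eta$. Consider a beat of a two-cluster solution after $t_*$. Let $R=\max_k\rho_k$ at its start, and let $\psi=\Delta(R,0,\varphi)$. Then the time average of $|\psi|$ over the beat is at most $\pi/2+2\eta$.*

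*Proof.* The beat lasts at most $\beta^2/\varepsilon$. During it $K$ changes by $O(\beta^2)$ and $v_K$ by $O(\beta)$, so we may freeze $K$ in (6).

Put $r_{ij}=\max(\rho_i,\rho_j)$. By (4),

$$\sin\Delta(\rho_i,\rho_j,\varphi)=\frac{\sin\varphi}{|1+r_{ij}e^{\mathrm i\varphi}|}+O(\sqrt{\rho_i\rho_j}).$$

The Cauchy–Schwarz inequality gives $(pq)^{-1}\sum K_{ij}\sqrt{\rho_i\rho_j}\le\sigma^{3/2}$. Therefore $|\dot\varphi/\omega-(1-f)|<\chi$, where $\chi=C\sqrt\beta$ and

$$f=m\sin\psi,\qquad m=\frac1{\omega pq}\sum_{i,j}K_{ij}\frac{|1+Re^{\mathrm i\varphi}|}{|1+r_{ij}e^{\mathrm i\varphi}|}.$$

Each quotient is nondecreasing in $\cos\varphi$, because $(R-r_{ij})(1-Rr_{ij})\ge0$.

We use $\psi\in[-\pi,\pi]$ as the coordinate. The inverse map is

$$\varphi=\psi+\arcsin(R\sin\psi),\tag{10}$$

with derivative $J=1+R\cos\psi/\sqrt{1-R^2\sin^2\psi}>0$. The function $f$ is odd, and for $\psi\in[\pi/2,\pi]$,

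$$0\le f(\psi)\le f(\pi-\psi),\qquad J(\psi)\le J(\pi-\psi).\tag{11}$$

Since the beat is completed, $f<1+\chi$ everywhere. In particular $m(\pi/2)<1+\chi$, so $f\le(1+\chi)\cos\eta$ on $H=[\pi/2+\eta,\pi]$. Define

$$D_\pm(\psi)=\frac{J(\psi)}\omega\left(\frac1{1\pm\chi-f(\psi)}+\frac1{1\pm\chi+f(\psi)}\right).$$

The upper bound on $\dot\varphi$ shows that $|\psi|$ spends time at least $\int_ED_+$ in any measurable $E\subset[0,\pi]$. The lower bound is positive for $|\psi|\in H$, so this time is at most $\int_ED_-$ when $E\subset H$. On $H$, by (11),

$$D_-(\psi)\le(1+C_\eta\chi)D_+(\psi)\le(1+C_\eta\chi)D_+(\pi-\psi).$$

In the time average of $|\psi|-\pi/2$, the contributions of $H$ and its mirror image $\pi-H$ therefore sum to at most $\frac\pi2C_\eta\chi$. The remaining values contribute at most $\eta$. ∎

*Proof of (III).* Choose $\eta$ with $\varphi_a+3\eta<\pi$ and $g=G(\varphi_a+3\eta)>0$. Consider a window $[t_0,t_1]$ of length $\beta/\varepsilon$, with $t_0\ge t_*$. Let $i$ maximize $\rho_i(t_0)$ over $A$. All $\rho_k$ change by $O(\beta)$ in the window.

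Take a beat in the window and any $j\in B$. The circular distance between $\theta_i$ and $\theta_j$ is at most $|\Delta(\rho_i,0,\varphi)|+O(\beta)$. There are two cases.

- If $R\le a$, then (10) gives $|\Delta(\rho_i,0,\varphi)|\le|\varphi|\le|\psi|+\arcsin a$.
- If $R>a$, the maximum $R$ is attained in $A$. Then $R=\rho_i+O(\beta)$, and the distance is at most $|\psi|+O(\beta)$.

By Lemma 3, the average distance is at most $\varphi_a+3\eta$ in both cases. Jensen's inequality shows that the average of $G(\theta_i-\theta_j)$ over the beat is at least $g$.

We apply (3), with $M=C\beta^2/\varepsilon$ to cover incomplete beats, and use $\min\{1,x+g\beta\}\ge x+g\beta(1-x)$ on $[0,1]$. This gives

$$K_{ij}(t_1)\ge K_{ij}(t_0)+g\beta\big(1-K_{ij}(t_0)\big)-C\beta^2 .$$

Since $\sum_j(1-K_{ij})\ge q-p$, the largest $\rho_i$ in $A$ grows by at least $c\beta$ in every window. It cannot exceed 1, so there are at most $C/\beta$ consecutive windows. ∎

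The first case of this proof also excludes persistent two-cluster solutions with all $\rho_k\le R_0$, whenever $G(\pi/2+\arcsin R_0)>0$. For $\varphi^*>\pi/2$, some neuron must therefore receive foreign input comparable to its own-cluster input, although the mean inter-cluster weight is only $O(\beta)$. These states have no counterpart in the planar model.

### The wiring between the clusters in more detail

#### Averaged dynamics

**Lemma 4.** *For fixed weights equal to a drifting wiring $K$, the phase differences have exactly one periodic orbit in $\mathcal T$. It attracts $\mathcal T$ and depends smoothly on $K$.*

*Proof.* Write $\dot x=F(x,\varphi)$ and $\dot\varphi=\Phi(x,\varphi)$. On $\mathcal T$, we have $F=O(\beta)$ and $\Phi\ge c\beta$. The sections of $\mathcal T$ at fixed $\varphi$ are compact and convex.

Put $w_k=\rho_k+\sqrt\beta$. Let $u$ have zero sum in each group and satisfy $|u_k|\le w_k$. The derivative of $\dot\theta_k$ in the direction $u$ is

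$$-\frac1N\sum_lK_{kl}\cos(\theta_k-\theta_l+\beta)(u_k-u_l).$$

By (8), the terms with $u_k$ sum to $-(b_k+O(\beta))u_k$. In the own-group terms with $u_l$ we may subtract the constant $\cos(x_k+\beta)$ from the cosine, so their sum is $O(\beta)$. The foreign terms with $u_l$ are bounded by $\sigma+\rho_k\sqrt\beta$. By (7), the derivatives of $\dot\phi_A$, $\dot\phi_B$ and $\Phi$ are $O(\beta)$. Altogether,

$$\big(D_x(F/\Phi)\,u\big)_k=\Phi^{-1}\big(-b_ku_k+O(\sqrt\beta\,w_k)\big).$$

The equation $dx/d\varphi=F/\Phi$ thus contracts the norm $\max_k|u_k|/w_k$. Its period map has a unique fixed point. By the proof of Lemma 1 this point is interior, and the implicit function theorem gives smoothness. ∎

Let $\Gamma_{ij}(K)$ be the time average of $G(\theta_i-\theta_j)$ on this orbit. With the intra-cluster weights held at 1, the *averaged system* on drifting wirings is

$$dK_{ij}/d\tau=\Gamma_{ij}(K),\qquad\tau=\varepsilon t,\tag{12}$$

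again with hard bounds. Its equilibria are characterized by

$$K_{ij}>0\ \Rightarrow\ \Gamma_{ij}\ge0,\qquad K_{ij}<1\ \Rightarrow\ \Gamma_{ij}\le0 .\tag{13}$$

#### Stable wirings are nested

**Theorem 2.** *Under the standing assumptions, let $G$ be decreasing. Let the drifting wiring $K$ be an asymptotically stable equilibrium of (12). Number each group by decreasing $\rho_k$. Then*

$$K_{ij}>0\ \Longrightarrow\ K_{i'j'}=1\quad\text{for all }(i',j')\ne(i,j)\text{ with }i'\le i,\ j'\le j.$$

*Thus the inter-cluster connections form a Young diagram, and only its corner cells can have intermediate weights. Moreover:*

1. *A set of at most $C(1+\sqrt\beta N)$ neurons meets all inter-cluster connections.*
2. *If $\bar G>0$, some neuron has at least $c\sqrt\beta N$ foreign partners, whereas the mean total foreign weight per neuron is $O(\beta N)$.*

*Every equilibrium of (12) with uniform nonzero inter-cluster weights is unstable.*

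The proof compares two neurons of the same group on the orbit of Lemma 4. The estimate must remain useful when their inputs differ by much less than the error in (6).

Let $d=\rho_i-\rho_{i'}\ge0$, fixing either order if $d=0$. Put

$$P_j=\lambda(K_{ij}-K_{i'j})_+,\qquad Q_j=(K_{i'j}-K_{ij})_+,$$

with $\lambda\in[0,1]$ chosen so that $\sum P_j=\sum Q_j=:L$. Then $K_{ij}-K_{i'j}=\nu_j+P_j-Q_j$, where $\nu_j\ge0$ and $\sum\nu_j=pd$. With $\|\cdot\|$ denoting the maximum over time, define

$$E_{ii'}=\Big\|\frac1N\sum_j(P_j-Q_j)\sin(\theta_i-\theta_j+\beta)\Big\|.$$

We regard $E$ as a function of the unordered pair. It vanishes if one row dominates the other entrywise.

**Lemma 5.** *For decreasing $G$, any drifting $K$ and every $j\in B$,*

$$\|\theta_i-\theta_{i'}\|\le C(d+E_{ii'}),\qquad\Gamma_{ij}-\Gamma_{i'j}\ge cd-CE_{ii'}.\tag{14}$$

*The same holds with the groups exchanged.*

*Proof.* The periodic function $y=\theta_i-\theta_{i'}$ satisfies $|y|\le\pi/2$ and $\dot y=-by-f_0-f_1$. Here $\|f_1\|=E_{ii'}$ and

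$$f_0=\frac1N\sum_j\nu_j\sin(\theta_i-\theta_j+\beta),\qquad b=\int_0^1\frac1N\sum_lK_{i'l}\cos(\theta_{i'}+sy-\theta_l+\beta)\,ds .$$

By (8), $b=b_{i'}\sin y/y+O(\beta)\ge c$. By (6), $\dot b=O(\beta)$ and $\dot f_0=O(\beta d)$, while $|f_0|\le d$. The periodic function $\tilde y=y+f_0/b$ therefore satisfies

$$\dot{\tilde y}=-b\tilde y+O(E_{ii'}+\beta d),$$

so it is $O(E_{ii'}+\beta d)$. Using (4) in $f_0$, we find

$$y=-d\,\mu(t)\sin\varphi+O(E_{ii'}+\beta d),\qquad c\le\mu\le C .$$

This proves the first inequality.

Next, write $G(\theta_i-\theta_j)-G(\theta_{i'}-\theta_j)=\widehat G\,y$, where $\widehat G$ is the mean of $G'$ between the two arguments. Up to $O(\beta)$, both arguments lie in the same half circle as $\varphi$. By (4), their distance from its ends is at least $c|\sin\varphi|-C\beta$. Hence $-\widehat G\sin\varphi\ge-C\beta$ at all times, and $-\widehat G\sin\varphi\ge c$ when $|\sin\varphi|\ge1/2$. The latter holds for at least a fixed fraction of the period, and averaging gives the second inequality.

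For pairs in $B$, replace $\varphi$ by $-\varphi$. ∎

*Proof of Theorem 2.* **Step 1: at an equilibrium all $E$ vanish.** Suppose that $P_jQ_{j'}>0$ for a pair $i,i'$. Then $K_{ij}>K_{i'j}$ and $K_{ij'}<K_{i'j'}$, so (13) gives

$$\Gamma_{ij}\ge0\ge\Gamma_{ij'},\qquad\Gamma_{i'j}\le0\le\Gamma_{i'j'} .$$

Whichever of $\rho_j,\rho_{j'}$ is larger, one of these inequalities and (14) imply $|\rho_j-\rho_{j'}|\le CE_{jj'}$. Thus $\|\theta_j-\theta_{j'}\|\le CE_{jj'}$. If $L=0$ then $E_{ii'}=0$. Otherwise,

$$E_{ii'}\le\frac1N\sum_{j,j'}\frac{P_jQ_{j'}}L\|\theta_j-\theta_{j'}\|\le\frac CN\sum_{j,j'}\frac{P_jQ_{j'}}LE_{jj'} .\tag{15}$$

The same holds with the groups exchanged.

Let $E^*$ be the largest $E$ over all pairs in either group. Since $L$ is at most either row sum, (15) gives $E_{kl}\le CE^*\min(\rho_k,\rho_l)$ for every such pair. Inserting this into (15) and using $P_j\le1$ gives

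$$E^*\le C\sigma E^*\le C\beta E^*.$$

Hence $E^*=0$.

**Step 2: block structure.** By (14), neurons of a group with equal $\rho_k$ now have identical phases. Moreover, $\Gamma_{ij}$ depends only on $(\rho_i,\rho_j)$ and increases strictly in each argument.

Divide each group into classes of equal $\rho_k$. A block $I\times J$ formed by two classes consists of ones if $\Gamma>0$ on it, and of zeros if $\Gamma<0$. Call it *neutral* if $\Gamma=0$. Two neutral blocks share no row or column. Each neutral block therefore has constant row sums and constant column sums.

**Step 3: neutral blocks.** Replace a neutral block by a convex combination of itself and the constant block with the same mean. The row and column sums are unchanged, and the neurons in each class share one phase. The same periodic orbit therefore solves the phase equations, and the new wiring is again an equilibrium. An asymptotically stable equilibrium is isolated, so its neutral blocks are constant.

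Suppose that a constant neutral block has a value in $(0,1)$ and contains two rows $i,i'$. Raise all $K_{ij}$ with $j\in J$ by an arbitrarily small amount. While the solution of (12) stays near $K$, both rows remain at the same bounds outside $J$, and no bound is active in these rows inside $J$. As long as row $i$ dominates row $i'$, we have $E_{ii'}=0$, and (14) gives

$$\frac{\mathrm d}{\mathrm d\tau}(K_{ij}-K_{i'j})\ge c(\rho_i-\rho_{i'}),\qquad j\in J.$$

Domination is thus preserved, and $\rho_i-\rho_{i'}$ grows exponentially. So $K$ is unstable. The same argument applies to two columns, and in particular to uniform nonzero weights.

Consequently, at an asymptotically stable equilibrium only $1\times1$ blocks can have intermediate weights. Together with the strict monotonicity of $\Gamma$, this gives the Young diagram.

**Step 4: hubs.** Let $D$ be the largest integer with $K_{DD}>0$ in the inter-cluster block, or 0 if there is none. Then $D^2-1\le pq\sigma\le C\beta N^2$. Every connection involves one of the first $D$ neurons of $A$ or of $B$, which proves statement 1.

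Let $\bar G>0$. We have $|v_K-1|\le\sigma/\omega$ and $\Gamma_{ij}\ge\langle G(\varphi)\rangle_K-C\beta$. If $\sigma/\omega$ were below a small constant, all $\Gamma_{ij}$ would be positive and all weights would equal 1, a contradiction. Thus $\sigma\ge c\beta$. The diagram lies in the rectangle spanned by its first row and first column. One of these has length at least $\sqrt{pq\sigma}$, which proves statement 2. ∎

#### Which diagrams occur

Take $0=\xi_0<\xi_1<\dots<\xi_n$ and $\zeta_1>\dots>\zeta_n>\zeta_{n+1}=0$, and form the staircase $S=\bigcup_{m=1}^n[0,\xi_m]\times[0,\zeta_m]$. We say that it *zigzags* if

$$\xi_m+\zeta_m>1\quad(1\le m\le n),\qquad\xi_m+\zeta_{m+1}<1\quad(0\le m\le n).\tag{16}$$

Its outer corners then lie above the line $\xi+\zeta=1$, and its inner corners lie below it. For every $n$, an example is $\xi_m=m/(n+\frac12)$ and $\zeta_m=(n+1-m)/(n+\frac12)$.

**Theorem 3.** *Let $G$ be decreasing with $\bar G>0>G(\pi/2)$, and let $S$ zigzag. Make the standing assumptions, with the constants and the smallness of $\beta$ now also depending on $S$, and let $N\ge\beta^{-2}$. Then, for some $\ell\in[c\sqrt\beta,C\sqrt\beta]$, the following wiring is attracting: $K_{ij}=1$ if $(j/p,\,i/q)\in\ell S$, and $K_{ij}=0$ otherwise.*

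*Proof.* Let $g(s)$ be the average of $G$ with weight $d\varphi/(1-s\sin\varphi)$. Since $g(0)>0>g(1^-)$, there are $0<s_1<s_2<1$ with $g(s_1)>0>g(s_2)$. Let $\ell$ vary so that $s=\ell^2|S|/\omega$ ranges over $[s_1,s_2]$, where $|S|$ is the area.

Each row has $\rho_i=\ell\xi_m+O(1/N)$ for some $m$, and each column has $\rho_j=\ell\zeta_{m'}+O(1/N)$ for some $m'$. The two are connected exactly when $m'\le m$. Thus $v_K=\tilde v_\ell+O(\beta)$, where

$$\tilde v_\ell=1-\frac{\ell^2}\omega\sum_{1\le m'\le m\le n}(\xi_{m'}-\xi_{m'-1})(\zeta_m-\zeta_{m+1})\sin\Delta(\ell\xi_m,\ell\zeta_{m'},\varphi).$$

This function is continuous in $\ell$ and equals $1-s\sin\varphi+O(\sqrt\beta)$. In particular, $K$ is drifting for small $\delta$.

The average of $G(\Delta(\ell,0,\varphi))$ with weight $d\varphi/\tilde v_\ell$ is $g(s)+O(\sqrt\beta)$. By continuity, we can choose $\ell$ so that it vanishes. For $\rho,\rho'=O(\sqrt\beta)$, Taylor's formula within the half circle containing $\varphi$ gives

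$$G(\Delta(\rho,\rho',\varphi))=G(\varphi)-(\rho+\rho')G'(\varphi)\sin\varphi+O(\beta).$$

Therefore

$$\gamma_{ij}=\Lambda\ell\,(\xi_m+\zeta_{m'}-1)+O(\beta),\qquad\Lambda=\langle-G'\sin\varphi\rangle_K\ge c .$$

By (16), $(2K_{ij}-1)\gamma_{ij}\ge c\sqrt\beta$. Within the groups, $\gamma_{kl}=G(0)+O(\sqrt\beta)$. Lemma 2 completes the proof. ∎

For $n=1$ this state is a rich club. A fraction of order $\sqrt\beta$ of each cluster forms a fully interconnected set, and all other inter-cluster synapses stay near zero.

### Parameter plane of the plasticity function

Following [4], take $\tau_p=2$ ms, $\tau_d=5$ ms and $T=15.4$ ms in (2). Since $u_p>u_d$ and $G'(\pi)=0$, the rule is convex and decreasing whenever

$$c_d/c_p\le(u_p/u_d)^2e^{-\pi(u_p-u_d)}\approx0.62.$$

The quantities $G(\pi)$, $G(\pi/2)$, $\bar G$ and $G(0)$ change sign at $c_d/c_p\approx0.099$, $0.265$, $0.419$ and $0.96$, respectively. Every rule with $\bar G\ge0$ is thus convex and decreasing. Apart from borderline values, the whole $(c_p,c_d)$-plane is covered:

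| $c_d/c_p$ | Outcome in (1) under the standing assumptions, for large $N$ |
|---|---|
| below 0.099 | $G>0$ everywhere, and all weights saturate |
| 0.099 to 0.265 | Hub-connected clusters persist for $a>-\cos\varphi^*$, and no two-cluster solution persists for $a<-\cos\varphi^*$ |
| 0.265 to 0.419 | Hub and staircase wirings are attracting for every ratio $a$, and uniform coupling is unstable in (12) |
| 0.419 to 0.96 | Disconnected clusters are attracting for every ratio $a$ |
| above 0.96 | $G<0$ everywhere, and all synapses vanish |

For example, $c_d/c_p=0.15$ requires $N_s/N_b$ to exceed about $0.63$. Here the ratio is fixed before $\beta$ and $\varepsilon$ are taken small. The table is therefore consistent with the fusion of nearly equal clusters that was observed in [4] at a fixed learning rate.

## Conclusion

In the phase network (1), with small lag and slow learning, frequency clusters do not require net depression. Every decreasing rule that changes sign supports them for suitable cluster sizes. For convex decreasing rules, (9) is the exact condition within the class of modular two-cluster states. When depression is weak, this condition excludes a strong hierarchy of sizes.

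The planar model misses these states because it gives every neuron the same foreign input. A neuron with more foreign input fires closer to the other cluster, which strengthens that input further. In the averaged dynamics, this feedback destabilizes uniform coupling and orders the stable connections into a Young diagram.

We have not shown that random initial conditions reach these states. Theorem 1(III) also does not determine what happens after the two-cluster regime ends. States with more clusters, states in which some neuron receives mostly foreign input, and the extension to Hodgkin–Huxley neurons remain open.
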